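\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{quest}{Question}

\newcommand{\Magic}{\textit{Magic}}
\newcommand{\MTG}{\textit{Magic: the Gathering}}
\newcommand{\N}{\mathbb N}
\newcommand{\rt}[1]{\mathsf{#1}}

\title{Magic: the Gathering is as Hard as Analysis\\ under Iterated Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The card game \MTG{} can pose very hard logical problems to its players. Biderman (2020) proved that its mate-in-$n$ problem, with $n$ counting turns, is $\Delta^0_n$-hard, and suggested that the game might express second-order arithmetic. We show that mate in a single turn is already $\Pi^1_1$-hard, without chance or hidden information. We then allow coin flips and one secret six-way choice, and ask whether a player can win with probability one after $n$ rounds of simultaneously deleting all weakly dominated strategies. This problem is $\Pi^1_{n+1}$-hard. After all finite rounds it is at least as hard as true second-order arithmetic. Our positions are reachable with two fixed 60-card Legacy decks. We assume that nobody concedes, that optional loops are repeated finitely often, and that other infinite plays are draws.
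\end{abstract}

\section{Introduction}
\subsection{Background}

\MTG{} (\Magic{} for short) is a trading card game published by Wizards of the Coast. Its cards can copy, rewrite and trigger one another, so a deck of fixed size can produce positions of unbounded complexity. Our starting point is the following lower bound on the difficulty of playing such positions well.

\begin{thm}[Biderman \cite{bid}]\label{thm:old}
The mate-in-$n$ problem for \Magic{} is $\Delta^0_n$-hard. Consequently, the set of positions in which the first player has a winning strategy is not arithmetic.
\end{thm}

The proof spends one turn on each number quantifier. Biderman conjectured that the winning-strategy problem is Turing equivalent to $\emptyset^{(\omega)}$, and observed that a way of expressing second-order statements in the game might refute this.

We strengthen Theorem \ref{thm:old} in two ways. We call the players Alice and Bob, and use the conventions of Section \ref{sec:prelim} throughout: no concessions, finitely many repetitions of an optional loop, and a draw for any other infinite play. First, one turn is enough to pass every arithmetic and hyperarithmetic level.

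\begin{restatable}{thm}{mate}\label{thm:mate}
Deciding whether Alice can force a win within the current turn is $\Pi^1_1$-hard, even for positions whose play involves no chance or hidden information. The same holds for mate in $n$ turns, for every $n\ge1$, and for the existence of a winning strategy.
\end{restatable}

If the rules of \Magic{} are computable, then the existence of a winning strategy is a $\Sigma^1_2$ statement, so that question cannot express all of second-order arithmetic. It is, however, the first in a standard sequence of questions about rational play. Alice may assume that Bob avoids dominated strategies, that he expects her to avoid them too, and so on. We say that she has a \emph{level-$n$ win} if, after $n$ rounds of deleting all weakly dominated strategies of both players, one of her remaining strategies beats each of his with probability one. A \emph{level-$\omega$ win} is defined in the same way from the strategies that survive every finite round. Without chance, a level-$0$ win is an ordinary winning strategy. Our second improvement is that each round supplies a quantifier over the reals.

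\begin{restatable}{thm}{level}\label{thm:level}
For every $n\ge0$, deciding whether Alice has a level-$n$ win is $\Pi^1_{n+1}$-hard, uniformly in $n$. The positions use only the current turn, fair coin flips, and one secret choice among six options.
\end{restatable}

\begin{restatable}{thm}{analysis}\label{thm:analysis}
True second-order arithmetic reduces to deciding whether Alice has a level-$\omega$ win, so this problem is not analytical. This holds even for positions in which the game ends during the current turn with probability one, and the deletion stops after finitely many rounds with strategies left for both players.
\end{restatable}

\subsection{Previous Work}

Churchill, Biderman, and Herrick \cite{cbh} built a Turing machine in \Magic{} from forced moves, and Theorem \ref{thm:old} adds player input to that machine. The closest later work is by Yin and Churchill (2024) \cite{yc}. They embed a programming language with player input, generally running one instruction per cycle of turns, and conclude that \Magic{} is at least as complex as any two-player game of perfect information. A simulation of this kind with unbounded inputs gives $\Pi^1_1$-hardness for games lasting unboundedly many turns, by Kleene's normal form. We therefore do not claim that part of Theorem \ref{thm:mate} as new.

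The level $\Pi^1_1$ has also been reached in other games. Nicolosi, Pisciotta, and Bresolin (2026) \cite{npb} show that deciding whether a given computable strategy wins at \textit{Yu-Gi-Oh!} is $\Pi^1_1$-complete, assuming computable rules. Bolan and Tsevas \cite{bt} prove $\Pi^1_1$-completeness for winning positions of infinite chess with finitely many pieces. Like us, they use a three-counter machine with player input.

Iterated deletion of weakly dominated strategies, or iterated admissibility, is a classical model of rational play \cite{bfk}. Its complexity has been studied for finite games \cite{pauly} and for games on finite graphs \cite{ber,brs}. Apt and Simon (2023) \cite{as} study the procedure in well-founded games.

\subsection{Our Contribution}

We obtain $\Pi^1_1$-hardness within one turn. We also give a zero-sum game in which each round of deletion takes a set of reals to the complement of its projection, and realise this game in \Magic. We know of no earlier question about rational play in a real game that has been shown to be as hard as second-order arithmetic.

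Several ingredients are borrowed. Rewritten copies of \textbf{Rotlung Reanimator}, tokens that die on arrival, the ordering of triggers by their controllers, and most of the set-up method come from \cite{cbh}. We recall the combination of that card with \textbf{Hungry Lynx} and \textbf{Noxious Ghoul} from informal online work by ais523 and others, which runs the Waterfall Model \cite{wf} without player input inside one turn. The proof of Theorem \ref{thm:level} uses Brier's quadratic scoring rule \cite{brier} and a zero-sum form of Rosenthal's centipede game \cite{ros}. It also uses the known fact that an infinite chain of ever better strategies is deleted all at once \cite{ds}.

\subsection{Overview}

Section \ref{sec:prelim} fixes definitions and builds a programmable machine that runs inside one turn. Section \ref{sec:two} proves Theorems \ref{thm:mate}--\ref{thm:analysis}. Section \ref{sec:real} shows how to reach our positions with legal decks, and Section \ref{sec:future} lists open questions. Appendix \ref{app:rules} collects the rules we use.

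\section{Preliminaries}\label{sec:prelim}

As in \cite{bid,cbh}, we ignore concessions and time limits. A player who may repeat a fixed sequence of actions at will must choose a finite number of repetitions, and we treat this as a single move that names a number. This is the usual rule for optional loops \cite{rules}, and it is how numbers are chosen in \cite{bid}. Any other infinite play is a draw.

A \emph{strategy} chooses a player's moves as a function of what that player has observed. We identify strategies that differ only in situations excluded by their own earlier moves, or by an exchange of identical cards. A win pays $1$, a draw $1/2$ and a loss $0$.

\begin{df}\label{df:level}
Let $A_0$ and $B_0$ be the sets of all strategies of Alice and Bob from a given position. A strategy $\sigma\in A_r$ is \emph{dominated} if some countable mixture of members of $A_r$ has at least the expected payoff of $\sigma$ against every member of $B_r$, and more against one. Let $A_{r+1}$ consist of the undominated members of $A_r$, and define $B_{r+1}$ symmetrically. Put $A_\omega=\bigcap_r A_r$ and $B_\omega=\bigcap_r B_r$. For $n\le\omega$, Alice has a \emph{level-$n$ win} if some member of $A_n$ wins with probability one against every member of $B_n$.
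\end{df}

All our reductions are computable many-one reductions. For a tree $T\subseteq\N^{<\N}$, let $[T]$ be its set of infinite paths. For $z\in\N^\N$, let $\pi z=(z_0,z_2,z_4,\dots)$. Define
\[
P_0=[T],\qquad P_{k+1}=\N^\N\setminus\{\pi z:z\in P_k\}.
\]

\begin{lem}\label{lem:nf}
From $n\ge0$ and a $\Pi^1_{n+1}$ sentence one can compute a decision procedure for a tree $T$ such that the sentence is true if and only if $P_n=\emptyset$.
\end{lem}

\begin{proof}
Kleene's normal form \cite[Chapter 16]{rogers} effectively writes the negation of the sentence as
\[
\exists \alpha_n\,\neg\exists \alpha_{n-1}\cdots\neg\exists \alpha_0\ \forall j\ R(\alpha_0{\restriction}j,\dots,\alpha_n{\restriction}j),
\]
where the $\alpha_k$ range over $\N^\N$, there are $n$ negation signs, and $R$ is computable. Put $\beta_n=\alpha_n$. For $k<n$, let $\beta_k$ have $\beta_{k+1}$ in its even places and $\alpha_k$ in its odd places. The sequences $\beta_0$ that satisfy $\forall j\,R$ are the paths of a computable tree $T$. Each passage from $P_k$ to $P_{k+1}$ applies $\neg\exists\alpha_k$, so the displayed formula says that $P_n\ne\emptyset$.
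\end{proof}

\subsection{``One-Turn'' \MTG}

\begin{df}
A \emph{script} is a finite program with counters $x,y,u$, initially zero. Before it starts, Alice secretly chooses one of the six orderings of the word $0011$. Each line does one of the following.
\begin{itemize}
\item It increments a counter and jumps to a specified line.
\item It tests a counter. If the counter is positive, it decrements it and jumps to one specified line. Otherwise it jumps to another.
\item It publicly adds an input to $u$ and jumps to a specified line. There are six kinds of input: a bit chosen by Alice or by Bob, a natural number chosen by Alice or by Bob, a fair coin flip, and the next unread bit of the secret word. The last kind is used at most four times in a run.
\item It ends the game with a loss for a specified player.
\end{itemize}
A script is \emph{plain} if it uses neither coins nor the secret word.
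\end{df}

Every algorithm with these inputs can be compiled into a script. Indeed, $x$ and $y$ can simulate any finite number of counters, instruction by instruction \cite[Chapter 14]{minsky}. After each input we empty $u$, one unit at a time, into a simulated counter.

\begin{lem}\label{lem:script}
From a script one can compute a position of \Magic{} that runs the script without leaving the current turn. The players have exactly the decisions and the information that the script gives them. For a plain script, the secret choice can be omitted, and play involves no chance or hidden information.
\end{lem}

\begin{proof}
It is Alice's main phase and the stack is not empty. Neither player has mana, a way to make mana, or a spell or activated ability usable without mana. Thus both must always pass priority. We quote only the relevant text of each card, and change creature types freely with \textbf{Artificial Evolution} (``Change the text of target spell or permanent by replacing all instances of one creature type with another'').

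\paragraph{The creatures.}
We adjust toughness with \textbf{Engineered Plague} (``All creatures of the chosen type get $-1/-1$'') and \textbf{Shared Triumph} (``Creatures of the chosen type get $+1/+1$''). There are three kinds of creatures.

A \emph{signal} is a token whose type is named by two Plagues. Signals are created as 2/2 or 1/1 tokens, so they die on arrival. To \emph{call} a signal type is to create such a token. The call \emph{returns} once all the triggers it causes, directly or indirectly, have resolved.

A \emph{clock} is a token controlled by Bob whose single type is one of five \emph{register types} or eighteen \emph{command types}. The register types are $x,y,u,q,f$. Each is named by one Plague and has exactly one clock. The value of the register is that clock's toughness minus one, initially zero. The command clocks spell out a cyclic word of some length $L\ge2$. They have toughnesses $1,\dots,L$, in the order in which they will be executed. Each command type is named by $L-2$ Triumphs.

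All other creatures are Vampires in addition to their other types, and five Triumphs name Vampire. At most four Plagues apply to any of them, so they survive.

\paragraph{Basic calls.}
Write $R_P(X\to Y)$ for a \textbf{Rotlung Reanimator} (``Whenever this or another Cleric dies, create a 2/2 black Zombie creature token'') controlled by player $P\in\{A,B\}$, with Cleric changed to $X$ and Zombie to $Y$. We give signal types their meanings as follows.

\begin{enumerate}
\item For each clock type $C$, the signal $\rt{up}(C)$ triggers a \textbf{Hungry Lynx} (``Whenever a Rat dies, put a $+1/+1$ counter on each Cat you control'') of Bob's, with Rat changed to $\rt{up}(C)$ and Cat to $C$. Every clock of type $C$ gains one toughness. The Lynx also grants protection and has an end-step trigger. Neither matters, since no creature is targeted or damaged during the run and the end step is never reached.

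\item The signal $\rt{tick}$ triggers $R_B(\rt{tick}\to\text{Vampire})$. There is one \textbf{Noxious Ghoul} (``Whenever this or another Zombie enters, all non-Zombie creatures get $-1/-1$ until end of turn''), with Zombie changed to Vampire. So every clock then present loses one toughness. The new Vampire stays on the battlefield and does nothing more.

\item A \emph{sequence} $X=(Y;Z)$ uses $R_B(X\to Y)$ and $R_A(X\to Z)$. It is Alice's turn, so Bob's trigger lies above hers. Hence $Y$ is called first, and $Z$ is called if and when $Y$ returns. Longer sequences are nested pairs, and recursive definitions are allowed.

\item An \emph{option} $X=\rt{may}_P(Y)$ uses $R_P(X\to X')$ for a fresh signal type $X'$. Player $P$ also controls a \textbf{Turntimber Ranger} (``Whenever this or another Ally you control enters, you may create a 2/2 green Wolf creature token. If you do, put a $+1/+1$ counter on this''), with Ally changed to $X'$ and Wolf to $Y$. So $P$ decides whether to call $Y$.

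\item The signal $\rt{hit}_P$ triggers a \textbf{Vengeful Dead} (``Whenever this or another Zombie dies, each opponent loses 1 life'') controlled by $P$'s opponent, with Zombie changed to $\rt{hit}_P$.

\item The signal $\rt{heal}$ triggers $R_B(\rt{heal}\to X')$ for a fresh signal type $X'$. Bob controls a \textbf{Drogskol Cavalry} (``Whenever another Spirit you control enters, you gain 2 life''), with Spirit changed to $X'$.
\end{enumerate}

\paragraph{Inputs and endings.}
Define
\begin{align*}
\rt{bit}_P&=\rt{may}_P(\rt{up}(u)), & \rt{num}_P&=\rt{may}_P(\rt{up}(u);\rt{num}_P),\\
\rt{coin}&=(\rt{heal};\rt{hit}_B), & \rt{peek}&=\rt{hit}_A,\\
\rt{kill}_P&=(\rt{hit}_P;\rt{kill}_P).
\end{align*}
The call $\rt{bit}_P$ adds a bit of $P$'s choice to $u$. The call $\rt{num}_P$ is an optional loop, so it adds a natural number of $P$'s choice to $u$ and returns. The call $\rt{kill}_P$ takes $P$'s life total to zero.

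For the other two inputs, each player controls a \textbf{Mindcrank} (``Whenever an opponent loses life, that player mills that many cards''). Alice also controls \textbf{Zellix, Sanity Flayer} (``Whenever a player mills one or more creature cards, you create a 1/1 black Horror creature token''), with Horror changed to $\rt{up}(u)$. Thus $\rt{hit}_P$ mills the top card of $P$'s library, and adds one to $u$ exactly when it is a creature card.

Bob's graveyard is empty. His library consists of the creature \textbf{Emrakul, the Aeons Torn} and the sorcery \textbf{Gaea's Blessing}, in random order. Each has an ability that triggers when it is milled and shuffles his graveyard back into his library. So successive calls of $\rt{coin}$ give independent fair bits, and $\rt{heal}$ keeps Bob alive.

Alice has $18$ life. Her library consists of two \textbf{Grizzly Bears} and two \textbf{Islands}. The top object on the initial stack is the ability of her \textbf{Sage Owl} (``When this enters, look at the top four cards of your library, then put them back in any order''). This is her secret choice, and $\rt{peek}$ reads its next bit. For a plain script we omit the Mindcranks and start after the Owl's ability has resolved. The libraries then play no part.

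\paragraph{Commands.}
Let $\rt{hold}$ be the sequence of the calls $\rt{up}(C)$ for all eighteen command types. For each register $r$, define
\begin{align*}
\rt{down}(r)&=(\rt{hold};\ \rt{up}(r')\text{ for each register }r'\ne r;\ \rt{tick}),\\
\rt{next}&=(\rt{up}(r')\text{ for each register }r';\ \rt{tick}),\\
\rt{guard}&=(\rt{down}(f);\rt{up}(f)).
\end{align*}
Each command type $C$ has a signal $\rt{body}(C)$, given by this table.
\begin{center}
\begin{tabular}{l|l}
Command $C$ & $\rt{body}(C)$\\\hline
\textsc{on} & $\rt{up}(f);\ \rt{next}$\\
\textsc{off} & $\rt{down}(f);\ \rt{next}$\\
\textsc{inc} $r$, for $r\in\{x,y,u,q\}$ & $\rt{guard};\ \rt{up}(r);\ \rt{next}$\\
\textsc{test} $r$, for $r\in\{x,y,u,q\}$ & $\rt{guard};\ \rt{down}(r);\ \rt{down}(f);\ \rt{next}$\\
\textsc{read} $I$, for each of the six inputs $I$ & $\rt{guard};\ I;\ \rt{next}$\\
\textsc{lose} $P$, for $P\in\{A,B\}$ & $\rt{guard};\ \rt{kill}_P$
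\end{tabular}
\end{center}
For each command type we add $R_B(C\to C)$ and $R_A(C\to\rt{body}(C))$. For each register we add $R_B(r\to r)$ and $R_A(r\to\rt{next})$. The bottom object on the initial stack is a trigger that calls $\rt{next}$.

A call of $\rt{next}$ leaves the registers unchanged and lowers each command clock by one. Exactly one clock dies. Bob's trigger recreates it with toughness $L$, at the back of the cyclic word, and Alice's trigger calls its body. No body can return unless a later call of $\rt{next}$ has returned first. Hence no call of $\rt{next}$ ever returns. In particular, whatever lies beneath it on the stack never resolves, and the phase never ends.

The net effect of $\rt{down}(r)$ on toughness is to lower the clock of $r$ alone. If $r>0$, the call decrements $r$ and returns. If $r=0$, the clock dies and is recreated with value zero. Then $\rt{next}$ is called, which abandons the rest of the current body. So $\rt{guard}$ does nothing when $f=1$, and skips the command when $f=0$. When $f=1$, the command \textsc{test} $r$ decrements $r$ and clears $f$ if $r>0$, and changes no register if $r=0$.

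\paragraph{Running the script.}
Number the lines $0,\dots,M-1$, with $0$ the first to be executed. The cyclic word consists of one block for each line $\ell$, in order:
\[
\textsc{on},\quad \textsc{test}\ q,\quad(\textsc{inc}\ q)^a,\quad C_\ell,\quad(\textsc{inc}\ q)^b,\quad\textsc{off}.
\]
Here $C_\ell$ is the command for the operation on line $\ell$. For a test, choose $a,b\ge0$ so that, modulo $M$, the successor is $\ell+1+a$ when the counter is positive and $\ell+1+a+b$ when it is zero. For an increment or input, take $b=0$ and make $\ell+1+a$ the successor. For an ending, take $a=b=0$.

We claim that at the start of block $\ell$ we have $f=0$, and the next line of the script to be executed is $\ell+q$ modulo $M$. This holds initially. If $q>0$, the block decrements $q$, clears $f$, and changes nothing else. If $q=0$, it executes $C_\ell$. It then ends with $q=a$ after a test of a positive counter, and with $q=a+b$ otherwise. Both cases preserve the claim.

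Finally, each signal triggers at most one ability per player, and so does each Vampire entering, each loss of life and each milled card. Each tick kills at most one clock, which triggers one ability per player. So nobody ever chooses an order of triggers. No trigger has a target. The only decisions are those offered by the Owl and the Rangers. Apart from Alice's own secret word, everything the players see is determined by the inputs read so far.
\end{proof}

\section{Two-Player \MTG}\label{sec:two}

We begin with the mate-in-$n$ problem. As in the proof of Theorem \ref{thm:old}, the bound counts turns, and a turn may contain many game actions.

\begin{quest}[Mate in $n$ Turns]
Given a position, can Alice force a win within $n$ turns, counting the current one?
\end{quest}

Biderman also counts it as mate if Alice reaches, in that time, a position that she wins by forced moves alone. Our proof covers both readings.

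\mate*

\begin{proof}
By Lemma \ref{lem:nf} with $n=0$, it is $\Pi^1_1$-hard to decide whether a computable tree $T$ has no infinite path. Apply Lemma \ref{lem:script} to the following plain script. It asks Bob for numbers $z_0,z_1,\dots$, and makes him lose as soon as the sequence named so far is outside $T$. Before asking for $z_i$ it counts to $i$. The gaps between requests are therefore unbounded, and the successive requests do not themselves form a loop.

If $[T]=\emptyset$, every play ends with Alice winning during the current turn. Otherwise Bob can name the entries of a path and never lose, so Alice has no winning strategy of any length.
\end{proof}

The set $\emptyset^{(\omega)}$ is hyperarithmetic and so computes no $\Pi^1_1$-hard set. Thus the conjectured upper bound in \cite{bid} fails even for mate in one turn. We now turn to the higher levels.

\level*

\begin{proof}
The case $n=0$ follows from the proof of Theorem \ref{thm:mate}. Fix $n\ge1$ and a tree $T$ from Lemma \ref{lem:nf}. We describe a script in which Alice has a level-$n$ win exactly when $P_n=\emptyset$.

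Most of Bob's strategies will carry a rank $k\le n$ and a sequence $z\in\N^\N$. In round $r+1$, each surviving strategy of rank $r$ with sequence $z\in P_r$ eliminates the strategies of rank $r+1$ with sequence $\pi z$. Rank $r$ itself disappears in the same round. The sequences left at rank $r+1$ are then exactly those in $P_{r+1}$. A scoring rule lets payoffs compare sequences, and two countdowns protect each rank until its round arrives.

\paragraph{Countdowns.}
In a \emph{countdown of length} $N\ge2$ there are steps $1,\dots,N-2$. Alice may stop it at an odd step and Bob at an even step. The result is the step at which it stops, or $N-1$ if nobody stops it. We index Alice's strategies by the odd numbers $i$ and Bob's by the even numbers $t$ in $\{1,\dots,N\}$. Each player's largest index means never stopping. The result is then $\min(i,t)$.

A result $o$ is worth $w(o)=(-1)^o(1-1/o)$ to Bob, so
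\[
-1<\cdots<w(5)<w(3)<w(1)=0<\tfrac12=w(2)<w(4)<\cdots<1 .
\]
This ordering gives two facts, valid for either player.
\begin{itemize}
\item[(C1)] Index $a$ is the unique best reply to index $a+1$.
\item[(C2)] Suppose all indices are at most $N'$, where $N'\ge3$. Then index $N'-2$ does strictly better than index $N'$ against $N'-1$, and equally well against every other index.
\end{itemize}

\paragraph{Scoring a sequence.}
For $z\in\N^\N$ and $j\ge0$, put
\[
e_j(z)=\sum_{i<j}2^{-(z_0+\dots+z_i+i+1)},\qquad
d_j(z)=\sum_{\substack{1\le i\le j\\ z\restriction i\,\notin\, T}}2^{-i}.
\]
Let $e(z)$ and $d(z)$ be the limits as $j\to\infty$. The map $e:\N^\N\to(0,1]$ is injective, since non-terminating binary expansions are unique. Also $d(z)=0$ exactly when $z\in P_0$.

Put $S(z)=(e(z),-e(z)^2)$. Let $I_k$ be the pair of coordinates $(1,2)$ for even $k$, and $(3,4)$ for odd $k$. For $0\le k\le n$, define $v(k,z)\in\mathbb R^4$ by
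\begin{equation}\label{eq:v}
v(k,z)|_{I_k}=S(z)-k\,(1,1),\qquad
v(k,z)|_{I_{k+1}}=S(\pi z)-(k+1+\delta)\,(1,1).
\end{equation}
Here the \emph{penalty} $\delta$ is $d(z)$ if $k=0$, and zero otherwise.

Define $v^j$ in the same way from $e_j$ and $d_j$. It is a rational vector computable from $k$ and the first $2j$ entries of $z$. In each coordinate $h$ we have $|v^0_h|\le n+1$ and $|v_h^j-v_h^{j-1}|\le3\cdot2^{-j}$.

\paragraph{The game.}
Label Alice's six secret options $h\in\{0,1,2,3,4,\bot\}$. A \emph{plan} is a pair $p=(k,m)$ with $0\le k<n$ and $m\in\N$, or the pair $(n,0)$. Its \emph{rank} is $k$. Put
\[
c(k,m)=-k-2^{-m-2},\qquad K_1=4n,\qquad K_2=1.
\]
Bob first names a number. Under a fixed computable bijection, it selects either a plan or an \emph{anchor} $g\in\{0,1,2,3,4\}$.

If he selects anchor $g$, then $h$ is revealed. Alice wins if $h\in\{g,\bot\}$, and Bob wins otherwise.

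If he selects a plan $p=(k,m)$, a coin is flipped. Heads selects branch $3$. After tails, a second coin selects branch $1$ or $2$. The branch produces a score $s$.
\begin{itemize}
\item In branch $j\in\{1,2\}$, $h$ is revealed at once. If $h\ne0$, then $s=0$. If $h=0$, the players play a countdown of length $\max(2,k+j)$. If its result is $o$, then $s=2c(p)+4K_jw(o)$.
\item In branch $3$, Bob names two numbers and a coin is flipped. This is repeated until heads appears, say on flip $J$, by which time he has named $z_0,\dots,z_{2J-1}$. Then $h$ is revealed. If $h\in\{1,2,3,4\}$, then
\[
s=2\bigl(v^0_h+2^J(v_h^J-v_h^{J-1})\bigr),
\]
evaluated at $(k,z)$. Otherwise $s=0$.
\end{itemize}
Finally, Bob wins outright if $h=\bot$. Otherwise he wins with probability $\frac12+\frac{s}{100n}$ and Alice wins with the remaining probability. In every case $s$ is rational and $|s|<50n$. So this probability lies strictly between $0$ and $1$, and can be realised by comparing its binary expansion with a sequence of coin flips.

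This game is a script, and it ends with probability one whatever the players do. By Lemma \ref{lem:script} it suffices to analyse it.

\paragraph{The strategies.}
Alice has one strategy for each of $h=1,2,3,4,\bot$. Her other strategies have $h=0$ and assign countdown indices $i_1(p),i_2(p)$ to every plan $p$. We call these \emph{$0$-strategies}.

Bob's strategies are the five anchors and the \emph{claims} $(p,z,t_1,t_2)$, where $t_1,t_2$ are countdown indices. A single $z\in\N^\N$ describes his play in branch $3$, since whenever he moves there, all flips made within that branch have been tails.

A claim wins with certainty against $\bot$. Against every other strategy, its winning probability is the same increasing affine function of its expected score. Against $h\in\{1,2,3,4\}$ the expected score is $v_h(k,z)$, because branch $3$ has probability $\frac12$, $\Pr(J=j)=2^{-j}$, and the sum telescopes. Against a $0$-strategy the expected score is
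\begin{equation}\label{eq:zero}
c(p)+K_1\,w\bigl(\min(i_1(p),t_1)\bigr)+K_2\,w\bigl(\min(i_2(p),t_2)\bigr).
\end{equation}

\paragraph{The survivors.}
Put $N_j(k,r)=\max(2,k+j-r)$. We prove the following for $0\le r\le n$, by induction on $r$.
\begin{itemize}
\item[(A)] $A_r$ consists of $1,2,3,4,\bot$ and the $0$-strategies with $i_j(k,m)\le N_j(k,r)$ for every plan $(k,m)$ and both $j$.
\item[(B)] $B_r$ consists of the anchors and the claims $((k,m),z,t_1,t_2)$ such that $k\ge r$, $t_j\le N_j(k,r)$ for both $j$, and $z\in P_r$ if $k=r\ge1$.
\end{itemize}
For $r=0$ these are all the strategies. Assume (A) and (B) for some $r<n$.

Call an index for countdown $j$ at rank $k$ \emph{expiring} if it equals $N_j(k,r)$ and is at least $3$. The indices allowed at stage $r+1$ are exactly the non-expiring indices allowed at stage $r$. Say that a mixture of surviving strategies \emph{matches} a strategy if it does at least as well against every surviving opponent. A strategy that is matched only by itself survives.

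\paragraph{Step 1: expiring indices.}
These occur only at ranks $k\ge r+1$, where (A) and (B) make every allowed opposing index available. By (C2) and \eqref{eq:zero}, a strategy of either player with an expiring index is dominated by the strategy that lowers that index by two. From now on we consider strategies with no expiring index.

\paragraph{Step 2: Alice's other strategies survive.}
Only $\bot$ beats all five anchors, so only $\bot$ matches $\bot$. A strategy with secret $h\ne\bot$ beats anchor $h$ with certainty. Hence a matching mixture uses only the secrets $h$ and $\bot$. For $h\in\{1,2,3,4\}$ it cannot use $\bot$, which does strictly worse than $h$ against any claim.

Now let $\rho$ be a $0$-strategy, and let $p$ be a plan of rank at least $r+1$. Such a plan exists because $r<n$. For any $z$, the claim $(p,z,i_1(p)+1,i_2(p)+1)$ is in $B_r$. By (C1), its best replies among $\bot$ and the $0$-strategies are exactly the $0$-strategies that agree with $\rho$ at $p$. So a matching mixture uses only $0$-strategies that agree with $\rho$ at every such $p$. At ranks at most $r$, all surviving $0$-strategies use the indices $(1,1)$. Thus only $\rho$ matches $\rho$. This proves (A) for $r+1$.

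\paragraph{Step 3: the anchors survive.}
Anchor $g$ wins with certainty against each of the four secrets in $\{0,\dots,4\}\setminus\{g\}$. No other strategy of Bob's does so.

\paragraph{Step 4: two tests for claims.}
Suppose a mixture $\mu$ matches a claim $\sigma=(p,z,t_1,t_2)$ of rank $k$. Claims beat $\bot$ and anchors lose to it, so $\mu$ uses only claims.

\emph{Scoring test.} If $\mu$ uses only ranks at least $k-1$, then each claim it uses has either
\begin{itemize}
\item rank $k$ and sequence $z$, or
\item rank $k-1$, penalty zero, and a sequence $z'$ with $\pi z'=z$.
\end{itemize}
To see this, combine the expected scores on the two coordinates $I_k$ with the positive weights $2e(z)$ and $1$. By \eqref{eq:v}, a claim of rank at least $k-1$ has scores $S(y)-b\,(1,1)$ on $I_k$, for some sequence $y$ and some $b\ge k$. Its weighted score is
\[
e(z)^2-\bigl(e(y)-e(z)\bigr)^2-b\,\bigl(2e(z)+1\bigr).
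\]
This is at most the weighted score of $\sigma$, with equality exactly when $y=z$ and $b=k$. Those conditions give the two listed cases. Since $\mu$ matches $\sigma$, equality must hold for every claim it uses.

\emph{Countdown test $j$.} Suppose $t_j+1\le N_j(k,r)$. Then $A_r$ contains the $0$-strategy with $i_j(p)=t_j+1$ and every other index equal to $1$. Against it, by \eqref{eq:zero} and (C1):
\begin{itemize}
\item $\sigma$ scores at least $c(p)+K_j/2$;
\item a claim with plan $p$ scores the same as $\sigma$ if it has the same $t_j$, and less otherwise;
\item a claim with plan $p'\ne p$ scores $c(p')$.
\end{itemize}

\paragraph{Step 5: ranks $k\ge r+2$ survive.}
Here $N_1(k,r)$ and $N_2(k,r)$ are at least $3$, and $\sigma$ has no expiring index. So both countdown tests apply. For every plan $p'$,
\[
c(p)+K_1/2\ \ge\ -n-\tfrac14+2n\ >\ 0\ >\ c(p').
\]
The first countdown test therefore forces a matching mixture to use only plan $p$ and index $t_1$. The second then forces $t_2$, and the scoring test forces $z$. So only $\sigma$ matches $\sigma$.

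\paragraph{Step 6: rank $k=r+1$ is reduced to $P_{r+1}$.}
Here $N_1(k,r)=2$ and $N_2(k,r)=3$, so every surviving claim of this rank has $t_1=t_2=2$.

Suppose $z\notin P_{r+1}$. Choose $z'\in P_r$ with $\pi z'=z$, and let $\tau=((r,0),z',2,2)$. This claim is in $B_r$ and has penalty zero. It ties with $\sigma$ against $\bot$ and on $I_{r+1}$. On $I_r$ it scores $S(z')-r\,(1,1)$, while $\sigma$ scores $S(\pi z)-(r+2)(1,1)$. Each coordinate of $S$ ranges over an interval of length one, so $\tau$ is strictly better there. Against any surviving $0$-strategy, $\tau$ scores $-r-\frac14$, while $\sigma$ scores at most $c(p)+\frac12<-r-\frac12$. Hence $\tau$ dominates $\sigma$.

Suppose instead that $z\in P_{r+1}$, and let $\mu$ match $\sigma$. All surviving ranks are at least $r=k-1$, so the scoring test applies. Every surviving claim of rank $r$ and penalty zero has its sequence in $P_r$. This follows from (B) if $r\ge1$, and from the definition of $d$ if $r=0$. No sequence in $P_r$ projects to $z$. Hence $\mu$ uses only rank $k$ and sequence $z$. For every plan $p'$ of rank $k$,
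\[
c(p)+K_2/2\ \ge\ -k+\tfrac14\ >\ c(p').
\]
So the second countdown test forces plan $p$, and only $\sigma$ matches $\sigma$.

\paragraph{Step 7: rank $k=r$ disappears.}
Since $r<n$, a surviving claim $((r,m),z,2,2)$ is dominated by $((r,m+1),z,2,2)$, which is also in $B_r$. The latter is strictly better against the $0$-strategies and equally good otherwise. This proves (B) for $r+1$ and completes the induction.

\paragraph{The outcome.}
The set $A_n$ has exactly one strategy for each secret. The set $B_n$ consists of the anchors and the claims $((n,0),z,2,2)$ with $z\in P_n$. If $P_n=\emptyset$, then $\bot$ beats every member of $B_n$ with certainty. Otherwise $B_n$ contains a claim, and a claim wins with positive probability against every strategy of Alice's. So she has a level-$n$ win exactly when $P_n=\emptyset$. The construction is computable from $n$ and $T$.
\end{proof}

Every deletion above is witnessed by a single strategy, and every survivor withstands all mixtures. So the result is the same if Definition \ref{df:level} allows only domination by pure strategies. Our last theorem follows by running the deletion once more.

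\analysis*

\begin{proof}
Given a sentence of second-order arithmetic, compute an equivalent $\Pi^1_{n+1}$ sentence for some $n\ge1$. Build the position from the proof of Theorem \ref{thm:level}.

If the sentence is false, then $B_n$ contains a claim and nothing more is deleted. Indeed, Alice now has one strategy per secret, so the first paragraph of Step 2 applies to all six. Step 3 preserves the anchors. The remaining claims differ only in their sequences, so the scoring test preserves them. Alice has no level-$\omega$ win.

If the sentence is true, then $B_n$ consists of the anchors. In round $n+1$ they survive by Step 3, while $\bot$ dominates Alice's other five strategies. After that round Alice wins every remaining play, so nothing more is deleted. She has a level-$\omega$ win.

Every analytical set reduces to true second-order arithmetic, and the analytical hierarchy is strict \cite[Chapter 16]{rogers}. Hence the problem is not analytical.
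\end{proof}

In these positions the secret $h=1$ survives every round exactly when the sentence is false. So it is also as hard as second-order arithmetic to decide whether a given next move, here an ordering of four cards, is consistent with iterated dominance.

For the positions produced by Lemma \ref{lem:script}, two of our lower bounds are exact.

\begin{cor}
For positions built from plain scripts, mate in one turn is $\Pi^1_1$-complete. For positions built from arbitrary scripts, deciding whether Alice has a level-$n$ win, with $n\in\N$ part of the input, is many-one equivalent to true second-order arithmetic.
\end{cor}

\begin{proof}
Only the upper bounds remain. A plain script defines a computable game of perfect information in which Alice's winning set is open. By open determinacy, she cannot force a win exactly when Bob has a strategy against which no finite play ends in her victory. This condition is $\Sigma^1_1$.

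For any script, strategies and countable mixtures are coded by reals, and comparisons of expected payoffs are arithmetic in these codes. Definition \ref{df:level} therefore gives second-order formulas for $A_n$ and $B_n$, computably in the script and $n$. From them we obtain a sentence expressing a level-$n$ win.
\end{proof}

\begin{cor}
One can compute a position for which ZFC proves that Alice has a level-$2$ win if and only if every real is constructible.
\end{cor}

\begin{proof}
The set of constructible reals is $\Sigma^1_2$ \cite[Chapter 25]{jech}, so ``every real is constructible'' is a $\Pi^1_3$ sentence. Apply the proof of Theorem \ref{thm:level}, which takes place in ZFC.
\end{proof}

Alice has this win in G\"odel's constructible universe, and loses it when a Cohen real is added. By Shoenfield's absoluteness theorem \cite[Chapter 25]{jech}, forcing cannot change any arithmetic, $\Pi^1_1$ or $\Sigma^1_2$ property of a position.

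\section{Playability in the Real World}\label{sec:real}

Every position of Lemma \ref{lem:script} can arise on the first turn of a Legacy game. Alice plays the deck in Table \ref{tab:deck}. Bob plays \textbf{Emrakul, the Aeons Torn}, \textbf{Gaea's Blessing} and 58 \textbf{Islands}. Our decision problems take a position as input, so we need only one legal history leading to it and may assume favourable shuffles.

\begin{table}[htbp]
\centering
\caption{Alice's 60-card deck}\label{tab:deck}
\begin{tabular}{l|l|l|l}
Mana and Cards & Set-Up & Machine & Inputs\\\hline
1 Ancient Tomb & 1 Archaeomancer & 1 Rotlung Reanimator & 1 Turntimber Ranger\\
2 Lotus Petal & 1 Capsize & 1 Hungry Lynx & 1 Mindcrank\\
1 Grim Monolith & 1 Stolen Identity & 1 Noxious Ghoul & 1 Zellix, Sanity Flayer\\
1 Power Artifact & 1 Memnarch & 1 Vengeful Dead & 1 Drogskol Cavalry\\
1 Gemstone Array & 1 Artificial Evolution & 1 Engineered Plague & 1 Sage Owl\\
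1 Stroke of Genius & 1 Olivia Voldaren & 1 Shared Triumph & \\
31 Island & 1 Donate & 3 Grizzly Bears & \\
 & 1 Scar & &
\end{tabular}
\end{table}

Alice opens with the first seven cards of the left column. The Tomb pays for the Monolith and leaves her at $18$ life, and the Petals pay for \textbf{Power Artifact}. The Monolith now taps for three mana and untaps for two, and \textbf{Gemstone Array} converts the surplus to any colour. She casts \textbf{Stroke of Genius} to draw all but two Bears and two Islands.

\textbf{Archaeomancer} returns an instant or sorcery to her hand when it enters, and \textbf{Capsize} with buyback returns the Archaeomancer. So she can reuse every such spell. A second Stroke makes Bob draw all but his two nonland cards.

\textbf{Stolen Identity} makes token copies of creatures and artifacts, and also of enchantments once \textbf{Memnarch} has made them artifacts. Alice now builds the position in this order.
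\begin{enumerate}
\item She makes five Triumphs naming Vampire, casts \textbf{Olivia Voldaren}, and then casts and rewrites the Ghoul. No further creature enters as a Vampire during the set-up.
\item She casts Zellix, makes the required copies of the other creatures with abilities, and rewrites them. Olivia's first activated ability makes each a Vampire in addition to its other types. It also deals one damage, which is harmless because their toughness never falls below three.
\item She makes the clocks by copying \textbf{Grizzly Bears} and changing the type of each copy. She adds the remaining Triumphs, the Plagues and, if needed, the Mindcranks. She uses \textbf{Scar} (``Put a $-1/-1$ counter on target creature'') to give the command clocks toughnesses $1,\dots,L$.
\item She adds two Plagues naming Bird and one $R_A(\text{Bird}\to\rt{next})$, and passes Bob his permanents with \textbf{Donate}.
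\item She returns to her hand the set-up permanents, the mana artifacts and any unused originals, leaving exactly two mana in her pool. She spends it on \textbf{Sage Owl}, a Bird, which dies on arrival. She places the Owl's ability above the Reanimator's trigger.
\end{enumerate}
Her only land is tapped, and neither hand contains a card that can now be used. This is the position of Lemma \ref{lem:script}.

The construction needs 125 signal types and 23 clock types, together with Vampire and Bird, whatever the script. The game has more than 250 creature types. We can therefore choose the signal and clock types to avoid Wall, which \textbf{Artificial Evolution} forbids, and all types printed on our cards. Like the earlier constructions, this one would take far longer than a tournament round to carry out.

\section{Conclusions and Future Work}\label{sec:future}

Under our conventions, mate in one turn of \Magic{} is $\Pi^1_1$-hard, and with coins and one secret choice, winning under iterated dominance is at least as hard as second-order arithmetic.

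The second result uses simultaneous deletion in an essential way: in Step 7, each strategy is deleted in favour of one that is deleted in the same round. We do not know the complexity if every deletion must be witnessed by a surviving strategy. We also do not know whether the secret choice can be avoided, or whether level-$\omega$ wins are strictly harder than second-order arithmetic. Finally, our upper bounds cover only positions built from scripts. Upper bounds for the whole game would require an analysis of all its rules and cards, whose computability is only conjectured in \cite{cbh}.

\begin{thebibliography}{99}
\bibitem{wf} ais523. The Waterfall Model. Esolang wiki, and related online discussions of its implementation in \Magic.
\end{thebibliography}

\appendix
\section{The Rules of \MTG{} That We Use}\label{app:rules}

The appendix of \cite{bid} gives a general introduction to the game. Lemma \ref{lem:script} relies on the following points of the Comprehensive Rules \cite{rules}.

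\subsection{Tokens and Toughness}
A creature with toughness zero or less dies before any player can act (704.5f). A token that dies on arrival still triggers abilities that watch for it to enter or to die, and then ceases to exist (704.5d). Static effects, such as those of the Plagues and Triumphs, apply to a creature as soon as it enters. A resolved ability that changes toughness, such as the Ghoul's, affects only the creatures present when it resolves (611.2c). This is why a recreated clock is unaffected by earlier ticks.

\subsection{Abilities and the Stack}
Triggered abilities wait on the stack, and the most recently added resolves first. When both players have triggers to add, the player whose turn it is adds theirs first (603.3b). A phase cannot end while the stack is nonempty (500.2), and lands cannot be played at such a time (305.1). In our positions, therefore, nobody attacks or untaps, and effects lasting until end of turn never expire.

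\subsection{Libraries}
A library is a face-down pile that neither player may inspect unless instructed to (401.2). A player who puts several cards back in an order of their choice does not reveal that order (401.4). To \emph{mill} a card is to move the top card of one's library face up to one's graveyard. Milling from an empty library does nothing.

\end{document}
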